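\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsthm,amssymb,amsmath,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\ind}{\mathbf{1}}

\title{Single Trajectory Nonparametric Learning without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric regression from one trajectory of a Markov system, with the error measured on a fresh trajectory. Known rates for general hypothesis classes require stability or mixing. We show that neither is needed on the part of the state space that the trajectory has explored, even by a single visit. For every system $x_{t+1}=f_\star(x_t)+w_t$ with Gaussian noise, and for every chain on a countable space, a class with metric entropy $\delta^{-q}$ can be learned there at the i.i.d.\ rate $T^{-2/(2+q)}$ in squared error. The constants are universal, and the bound holds for all initial conditions of the fresh trajectory at once. Our estimator averages online predictions with weights given by return times; least squares can be polynomially slower. The remaining cost is the missing mass, the probability that the fresh state is unexplored. For H\"older classes we prove that the minimax risk of each such system on $\R^d$ is the i.i.d.\ risk plus the missing mass, up to a logarithmic factor and a factor of two in the exploration time. Finally, a Markov system permits consistent learning of every totally bounded class if and only if it has the Liouville property.
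\end{abstract}

\section{Introduction}

Let a learner observe $T$ consecutive pairs $(x_t,y_t)$ from the model
\begin{align}\label{eq:ts}
y_t=f_\star(x_t)+w_t,\qquad t=0,\dots,T-1,
\end{align}
where $(x_t)$ is a Markov chain with unknown kernel, $w_t$ is noise, and $f_\star$ lies in a known class $\F$. The choice $y_t=x_{t+1}$ gives the problem of identifying the dynamics
\begin{align}\label{eq:ar}
x_{t+1}=f_\star(x_t)+w_t.
\end{align}
The estimate should be accurate on a second, independent run of the system.

\citet{zsm} proved that for classes with metric entropy $\delta^{-q}$, $q<2$, the least squares estimator (LSE) has expected error of order $T^{-1/(2+q)}$ on such a run, provided that the system contracts or mixes. Their bound deteriorates as stability is lost. For linear systems \citep{simchowitz,sarkar} and for generalized linear systems with a strongly invertible link \citep{jain}, parameter recovery does not suffer in this way. \citet{zsm} therefore asked which learning problems require mixing, and whether it can be avoided beyond generalized linear models.

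One obstruction is evident. If the observed and fresh trajectories fall into different basins of attraction, the data may say nothing about the fresh states. There appears to be a second obstruction as well. Without mixing, two trajectories can visit the same places in very different proportions, so the fresh one may linger where the observed one collected few samples. We show that the second obstruction can be removed for every hypothesis class.

\paragraph{Problem Formulation}
The states lie in a standard Borel space $\X$ and the outputs in $\R^{d_y}$. There is a filtration $(\G_t)_{t\ge0}$ such that $x_t$ is $\G_t$-measurable, $y_t$ is $\G_{t+1}$-measurable, and
\[
\Pr(x_{t+1}\in\cdot\mid\G_t)=P(x_t,\cdot),\qquad
\E[e^{\langle\theta,w_t\rangle}\mid\G_t]\le e^{\sigma_w^2\|\theta\|^2/2}\quad\text{for all }\theta .
\]
The kernel $P$ may depend on $f_\star$, as it does in \eqref{eq:ar}. We write
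\[
\nu_x=\frac1T\sum_{t=0}^{T-1}P^t(x,\cdot),\qquad \nu=\E\,\nu_{x_0}
\]
for the occupation measures of a trajectory started at $x$ and of the observed process. The risk of an estimate $\hat f$ is $\E\|\hat f(\xi)-f_\star(\xi)\|^2$, where $\xi\sim\nu$ is independent of the data. Its square root bounds the risk of \citet{zsm}. We let $B$ be the diameter of $\F$ in the supremum norm. The members of $\F$ need not themselves be bounded.

Our estimator has two stages. First, take a minimal $\delta$-cover $\F_\delta\subset\F$ in the supremum norm, put $\lambda=1/(4\sigma_w^2+B^2)$, and form the online predictors
\begin{align}\label{eq:online}
g_t=\sum_{f\in\F_\delta}\pi_t(f)f,\qquad
\pi_t(f)\propto\exp\Big(-\lambda\sum_{s<t,\ t-s\text{ even}}\|y_s-f(x_s)\|^2\Big).
\end{align}
Second, partition $\X$ into countably many cells and write $c(z)$ for the cell containing $z$. Let $n=\lfloor T/2\rfloor$ and let $V_N=c(x_1)\cup\dots\cup c(x_N)$. We call $V=V_n$ the \emph{explored region}. For $z\in V$, define
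\begin{align}\label{eq:est}
\hat f(z)=\frac1n\sum_{N=n}^{2n-1}g_{\ell(z,N)}(z),\qquad
\ell(z,N)=\max\{1\le t\le N: x_t\in c(z)\}.
\end{align}
Outside $V$, let $\hat f$ equal a fixed member of $\F$. Thus each cell keeps the predictor that was current at its most recent visit, and the result is averaged over the second half of the sample.

\subsection{Contributions}

Informally, Theorem~\ref{thm:main} states that
\begin{align}\label{eq:informal}
\E\|\hat f(\xi)-f_\star(\xi)\|^2\lesssim \text{i.i.d.\ rate}+B^2\,\Pr(\xi\text{ is unexplored}).
\end{align}
The first term involves no mixing time, stability margin or burn-in. In \eqref{eq:ar}, the cells are cubes somewhat smaller than the noise and $f_\star$ is any measurable map in $\F$. The system may be metastable, null recurrent, transient or explosive. The learner also knows where the guarantee applies, because $V$ is observed.

Three further results describe the second term. It is $T^{-1+o(1)}$ for every locally bounded Gaussian-noise system whose uncertainty is confined to a ball (Theorem~\ref{thm:rates}). For H\"older classes it is necessary for each individual system (Theorem~\ref{thm:minimax}). A smaller class may allow extrapolation to unexplored states, and Theorem~\ref{thm:liouville} identifies exactly the systems for which every totally bounded class can be learned consistently. Least squares does not satisfy \eqref{eq:informal} (Example~\ref{ex:lse}).

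The main step is an online-to-batch conversion for Markov chains (Proposition~\ref{prop:conv}). Estimator \eqref{eq:est} weights a visit by at most the time until the next return to the same cell. If a fresh trajectory can visit a cell often, then returns to that cell are quick on average. These two effects cancel, and the proof never needs the occupation measure to concentrate.

\subsection{Further Related Work}

The closest results are those of \citet{zt} and \citet{ztpm}. They obtain the i.i.d.\ rate after a burn-in that depends on mixing, under hypercontractivity or norm comparison conditions on the class. Recent extensions also assume stability or ergodicity \citep{wang,kachaiev}. For linear regression, \citet{tu} replace mixing by a small-ball condition and \citet{bresler} prove lower bounds that depend on the mixing time. \citet{pathak} determine the minimax risk over ellipsoids for general exogenous designs.

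Mixing has also been avoided by changing the criterion. Kernel estimators have pointwise guarantees whose rates depend on the realized number of visits \citep{karlsen,delattre}. Prediction along the observed trajectory is possible for stationary finite chains without a spectral gap \citep{han}, for smoothed processes \citep{block}, with access to a simulator \citep{voitovych}, and asymptotically for very general processes \citep{hanneke}. These results do not bound the error on an independent run. The missing mass goes back to \citet{good}; \citet{pananjady} estimate it for mixing chains.

Our first stage is standard exponential weighting \citep{yang,catoni}, interleaved as in \citet{weinberger}. Online-to-batch conversions are known for i.i.d.\ data \citep{cesa} and for mixing data \citep{agarwal}. Waiting times serve as weights in the voted perceptron \citep{freund} and in geometric resampling \citep{neu}. Lemma~\ref{lem:kac} is a finite-horizon form of Kac's lemma \citep{kac}; for a single state it is a classical renewal inequality \citep{erickson}. To our knowledge, the conversion obtained by combining these ideas is new.

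\subsection{Preliminaries and Notation}

Throughout, $T\ge4$, $\|\cdot\|$ is the Euclidean norm, and $\lesssim$ hides a universal constant. We write $\mathcal N(\delta)=|\F_\delta|$, $\mu(\phi)=\int\phi\,d\mu$ and $P\phi(x)=\int\phi(z)P(x,dz)$. The symbol $\E_x$ refers to the chain started at $x$. Expectations of suprema may be read as outer expectations. The \emph{missing mass} at time $N$ is $M_N=\Pr(\xi\notin V_N)$.

Give each cell $c$ a probability measure $\mu_c$ on $c$, and put $\Pi\phi(z)=\mu_{c(z)}(\phi)$. We say that $P$ is \emph{$K$-flat}, where $K\ge1$, if for all $x$ and all measurable $\phi:\X\to[0,1]$,
\begin{align}\label{eq:flat}
P\phi(x)\le K\,P\Pi\phi(x)+T^{-2},\qquad P\Pi\phi(x)\le K\,P\phi(x)+T^{-2}.
\end{align}
In words, resampling the next state within its cell changes its law by a bounded factor, up to a small error. This places no restriction on how the chain moves between cells. The estimator uses neither $K$ nor the measures $\mu_c$.

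\section{Results}

We begin with the bound on the explored region.

\begin{theorem}\label{thm:main}
Let $P$ be $K$-flat, $f_\star\in\F$ and $\mathcal N(\delta)<\infty$. The estimator \eqref{eq:est} satisfies
\begin{align}\label{eq:main}
\E\sup_{x\in\X}\int_V\|\hat f-f_\star\|^2\,d\nu_x
\le16K^4\left(\delta^2+\frac{8(\sigma_w^2+B^2)(1+\log\mathcal N(\delta))}{T}\right).
\end{align}
Consequently, $\E\|\hat f(\xi)-f_\star(\xi)\|^2$ is at most the right side of \eqref{eq:main} plus $B^2M_n$.
\end{theorem}

The supremum is inside the expectation, so the fresh initial condition may be chosen after seeing the data. Every chain on a countable space is $1$-flat for the partition into singletons. Every system \eqref{eq:ar} on $\R^d$ with $N(0,\sigma_w^2I)$ noise is $2$-flat for cubes of side
\[
s_T=\frac{\sigma_w}{2d+4\sqrt{d\log T}},
\]
by Proposition~\ref{prop:flat} below. This gives the following rates.

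\begin{theorem}[Nonparametric Rates]\label{thm:rates}
Consider \eqref{eq:ar} on $\R^d$ with independent $N(0,\sigma_w^2I)$ noise and cubes of side $s_T$. Suppose that $\log\mathcal N(\delta)\le p\delta^{-q}$ for all $\delta>0$, where $p,q>0$. Set
\[
\e_T^2=\left(\frac{p(\sigma_w^2+B^2)}{T}\right)^{\frac2{2+q}}+\frac{\sigma_w^2+B^2}{T},
\]
and let $\delta^2$ be the first summand.
\begin{enumerate}
\item[(i)] For every $f_\star\in\F$, we have $\E\sup_x\int_V\|\hat f-f_\star\|^2d\nu_x\lesssim\e_T^2$.
\item[(ii)] If $x_0$ is fixed and all members of $\F$ agree outside the ball of radius $R$ about $x_0$, then
\[
\E\sup_x\int_{\R^d}\|\hat f-f_\star\|^2d\nu_x\lesssim\e_T^2+\Big(2+\frac{2R}{s_T}\Big)^d\,\frac{B^2H_T}{T}.
\]
Here $H_T=\exp(a^2/2+a\sqrt{2\log T})$ with $a=\sigma_w^{-1}\sup_{\|z-x_0\|\le R+\sigma_w}\|f_\star(z)-f_\star(x_0)\|$. If $f_\star$ is $1$-Lipschitz, one may instead take $H_T=(1+R/\sigma_w)^2\log T$.
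\end{enumerate}
\end{theorem}

The exponent $2/(2+q)$ cannot be improved even for independent data \citep{yang}, and here it is attained for all $q>0$. For locally bounded $f_\star$, the extra term in (ii) is $T^{-1+o(1)}$ and hence of lower order. For a parametric class of dimension $p$, Theorem~\ref{thm:main} likewise gives order $p\log T/T$ on $V$.

We next show that both terms of \eqref{eq:informal} are needed for each system. Let $\mathbb H_\beta$ be the unit ball of real-valued $\beta$-H\"older functions on $\R^d$, in particular bounded by one. Put
\[
I_T=\sum_c\nu(c)\min\Big\{1,\big(T\nu(c)\big)^{-\frac{2\beta}{2\beta+d}}\Big\}.
\]

\begin{theorem}[Minimax Risk of Each System]\label{thm:minimax}
Let $P$ be $K$-flat for a grid of cubes of side $s\le1$ in $\R^d$, with each $\mu_c$ uniform. In \eqref{eq:ts}, let the $w_t$ be i.i.d.\ $N(0,\sigma_w^2)$, $\sigma_w>0$, and independent of the chain. There is $C=C(\beta,d,\sigma_w,K)$ such that, for $T\ge C$ and every initial law,
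\[
\frac{s^{2\beta}}C\,(I_T+M_{T-1})\le\inf_{\hat f}\sup_{f_\star\in\mathbb H_\beta}\E|\hat f(\xi)-f_\star(\xi)|^2\le C\,(I_T+M_{\lfloor T/2\rfloor}).
\]
The lower bound holds even if $P$ and the initial law are known. The upper bound is attained by an estimator that uses neither.
\end{theorem}

The factor $s^{2\beta}$ can be taken of order $(\log T)^{-\beta}$ for Gaussian process noise, and constant for Laplace process noise. To the same accuracy, $I_T$ is the minimax risk for independent covariates. Indeed, the kernel that draws each state independently from the average law of $x_1,\dots,x_{T-1}$ is again $K$-flat. It has the same $I_T$ up to $2/T$, and its missing mass is $O(I_T)$. The missing mass is therefore the whole cost of dependence in this problem.

For a fixed totally bounded class, the error can vanish although the missing mass does not. Call the chain $(x_t)$, with its initial law, \emph{Liouville} if every shift-invariant event of its path has probability zero or one. Equivalently, every bounded solution of $Pu=u$ is almost surely equal to a deterministic constant along the path. The next theorem does not assume flatness.

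\begin{theorem}[Consistency]\label{thm:liouville}
For every $\F$ that is totally bounded in the supremum norm, there is an estimator whose risk tends to zero whenever $f_\star\in\F$ and $(x_t)$ is Liouville. Conversely, if $(x_t)$ is not Liouville, there is a class of two functions such that, in \eqref{eq:ts} with independent Gaussian noise, no estimator is consistent for both.
\end{theorem}

With Gaussian noise, every $1$-Lipschitz system \eqref{eq:ar} is Liouville in every dimension (Appendix~\ref{app:suff}). This includes transient random walks. The scalar system $x_{t+1}=Lx_t+w_t$ with $L>1$ is not Liouville, since $\Pr(x_t\to+\infty)\in(0,1)$.

\subsection{Sufficient Conditions for Generalization: Flatness and Exploration}

Flatness can be supplied by the noise alone.

\begin{proposition}[Noise Implies Flatness]\label{prop:flat}
Let $P(x,\cdot)$ be the law of $f(x)+w$, where $f:\R^d\to\R^d$ is any measurable map. Then $P$ is $2$-flat for a grid of cubes with uniform $\mu_c$ in either of the following cases:
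\begin{enumerate}
\item[(i)] $w\sim N(0,\sigma_w^2I)$ and the side is at most $s_T$;
\item[(ii)] $w$ has a positive density whose logarithm is $b$-Lipschitz, and the diameter is at most $(\log2)/b$.
\end{enumerate}
\end{proposition}

The missing mass in a region is small if starting at $x_0$ is comparable to starting inside that region. The chain need not return to the region, or even reach it.

\begin{proposition}[Comparability Bounds the Missing Mass]\label{prop:miss}
Let $P$ be $K$-flat, let $x_0$ be fixed, and let $D$ be a union of $m\ge1$ cells. Suppose that, for some $J\ge1$ and integer $k\ge1$,
\begin{align}\label{eq:harnack}
P^k\phi(x_0)\le J\,P^k\phi(z)+1/T\qquad\text{for all }z\in D,\ \phi:\X\to[0,1].
\end{align}
Then $\E\sup_x\nu_x(D\setminus V)\le13K^2Jkm/T$.
\end{proposition}

Mixing is itself an instance of flatness. If the chain has mixing time $t_{\mathsf{mix}}$, then $P^k$ is $1$-flat for the partition with one cell once $k\ge t_{\mathsf{mix}}\lceil2\log_2T\rceil$. In that case $V=\X$, and applying Theorem~\ref{thm:main} to every $k$th sample gives the familiar bound with $T/k$ samples.

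\subsection{Summary}
For the systems above, a trajectory needs to reach the relevant cells, but it need not sample them in the right proportions. On the cells it reaches, the rate is set by the entropy of the class. For H\"older classes, the mass of the other cells is an unavoidable additive cost.

\section{Proof Strategy for Theorem~\ref{thm:main}}

The following conversion applies to any online predictors.

\begin{proposition}\label{prop:conv}
Let $P$ be $K$-flat. Let $g_1,\dots,g_{T-1}$ be random functions such that $g_t$ is $\G_{t-1}$-measurable and $\|g_t-f_\star\|_\infty\le B$. Define $\hat f$ on $V$ by \eqref{eq:est}. Then
\[
\E\sup_x\int_V\|\hat f-f_\star\|^2d\nu_x\le\frac{4K^4}T\left(B^2+\sum_{t=1}^{T-1}\E\|g_t(x_t)-f_\star(x_t)\|^2\right).
\]
\end{proposition}

Its proof, in Appendix~\ref{app:main}, compares two quantities attached to each cell. With $\tau^c=\inf\{t\ge1:x_t\in c\}$, put
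\[
G_c=\sup_x\sum_{t=1}^{T-1}P^t(x,c),\qquad m_c(x)=\E_x[\tau^c\wedge n],\qquad\bar m_c=\mu_c(m_c)\ge1.
\]
After its initial state, a fresh trajectory gives $c$ a weight of at most $G_c/T$. The estimator gives each visit to $c$ an expected weight of at most about $\bar m_c/n$. The product is $O(1/T)$ for every cell.

\begin{lemma}\label{lem:kac}
If $P$ is $K$-flat, then $G_c\,\bar m_c\le4Kn$ for every cell $c$.
\end{lemma}

Each online error is thus charged $O(1/T)$, as in the i.i.d.\ conversion.

\subsection{Online Analysis}

It remains to bound the cumulative online error. This uses only the martingale structure of the noise. We allow the learner to skip rounds, which also serves in the proof of Theorem~\ref{thm:minimax}.

\begin{lemma}\label{lem:online}
Let $a_t\in\{0,1\}$ be $\G_t$-measurable and put $A=\sum_{t<T}a_t$. Let $S$ be a finite set of functions within distance $B$ of $f_\star$, one of which, $f^\circ$, satisfies $a_t\|f^\circ(x_t)-f_\star(x_t)\|\le\delta$ for all $t$. Let $\bar g_t$ be the mean of the distribution on $S$ proportional to $\exp(-\lambda\sum_{s<t}a_s\|y_s-f(x_s)\|^2)$. Then
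\[
\E\sum_{t<T}a_t\|\bar g_t(x_t)-f_\star(x_t)\|^2\le\frac{4\log|S|}{\lambda}\,\Pr(A\ge1)+4\delta^2\,\E A.
\]
\end{lemma}

\section{Applications of Theorem~\ref{thm:main}}

In the first example, the bound is uniform up to and including the stability boundary.

\begin{example}
Fix $L\in[0,1]$ and consider \eqref{eq:ar} on $\R$ with $x_0=0$ and standard Gaussian noise. Let $\F$ consist of the $1$-Lipschitz maps that equal $L\max(x,0)$ for $|x|\ge1$. Then $B\le2$ and $\log\mathcal N(\delta)\lesssim1/\delta$, so Theorem~\ref{thm:rates}(ii) gives
\[
\E|\hat f(\xi)-f_\star(\xi)|\lesssim\big(T^{-2/3}+(\log T)^{3/2}/T\big)^{1/2}\lesssim T^{-1/3}.
\]
At $L=1$ the system is null recurrent. By comparison, the bound for Lipschitz dynamics in \citet[Example 1]{zsm} carries a factor $(1-L_\star)^{-2/3}$, where $L_\star$ is the Lipschitz constant of $f_\star$.
\end{example}

The next example allows instability.

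\begin{example}
Let $x_{t+1}=Ax_t+\varphi_\star(x_t)+w_t$ with Gaussian noise and $x_0=0$, where $A$ is any known matrix. Suppose that $\varphi_\star$ vanishes outside a known ball and has coordinates in $\mathbb H_\beta$. The entropy exponent is $q=d/\beta$ \citep{kt}, and so
\[
\E\|\hat f(\xi)-f_\star(\xi)\|^2\le CT^{-\frac{2\beta}{2\beta+d}}+T^{-1+o(1)}.
\]
The constant $C$ does not depend on $A$, and the second term depends on $A$ only through its norm. Integrators and explosive modes are included.
\end{example}

The last example, proved in Appendix~\ref{app:lse}, shows that least squares does not suffice.

\begin{example}\label{ex:lse}
Let $k=\lfloor\sqrt T/2\rfloor$ and $\X=\{0,\dots,k+1\}$. The chain starts at $0$ and moves to $1$. From $j\in\{1,\dots,k\}$ it moves to $j+1$ with probability $1/k$ and otherwise stays. The state $k+1$ is absorbing. Let $\F=\{0,\ind_{\{1\}},\dots,\ind_{\{k\}}\}$, with independent standard Gaussian noise. For large $T$, estimator \eqref{eq:est} has risk $\lesssim\log T/T$ for every $f_\star\in\F$. At $f_\star=0$, every LSE has risk $\gtrsim T^{-1/2}$.
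\end{example}

\section{Discussion}

These results answer the question of \citet{zsm} for flat Markov systems. Learning without mixing is possible for arbitrary classes on the explored region. For H\"older classes, the missing mass accounts for everything else. For consistency over all totally bounded classes, the exact requirement is the Liouville property, with or without flatness.

The Markov assumption cannot be dropped. Consider a process that visits two points once each and then stays forever at one of them, chosen by a fair coin. It has no missing mass, yet its risk does not vanish.

The results have limitations. The bounds hold in expectation, the leading term contains $\sigma_w^2+B^2$ rather than $\sigma_w^2$, and \eqref{eq:online} is not efficient in general. Most importantly, exploring cells at the scale of the noise can take time exponential in the dimension. Theorem~\ref{thm:minimax} shows that exploration is necessary for H\"older classes, but for small classes on rapidly mixing high-dimensional systems, the bounds of \citet{zt} can be better. A sharp finite-sample version of Theorem~\ref{thm:liouville} that adapts to both the class and the system remains open.

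\appendix

\section{Proof of Theorem~\ref{thm:main} and its Corollaries}\label{app:main}

Let $\tau_t=\inf\{k\ge1:x_{t+k}\in c(x_t)\}$. By the Markov property,
\begin{align}\label{eq:markov}
\E[\tau_t\wedge n\mid\G_t]=m_{c(x_t)}(x_t).
\end{align}
Integrating \eqref{eq:flat} shows that it also holds with $P^t$ in place of $P$, for every $t\ge1$.

\subsection{Proof of Lemma~\ref{lem:kac}}

Fix $c$ and $x$. For the times $t\in\{1,\dots,T-1\}$ with $x_t\in c$, the integer intervals $[t,t+(\tau_t\wedge n)-1]$ are disjoint and lie in $[1,T+n-2]$. Since $T\le2n+1$, \eqref{eq:markov} gives
\[
\sum_{t=1}^{T-1}P^t(\ind_cm_c)(x)=\E_x\sum_{t=1}^{T-1}\ind\{x_t\in c\}(\tau_t\wedge n)\le3n.
\]
We have $\Pi(\ind_cm_c)=\bar m_c\ind_c$. Applying the second inequality in \eqref{eq:flat} to $\ind_cm_c/n$ yields
\[
\bar m_c\sum_{t=1}^{T-1}P^t(x,c)\le3Kn+n/T\le4Kn.
\]
Take the supremum over $x$. \hfill$\blacksquare$

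\subsection{Proof of Proposition~\ref{prop:conv}}

Write $e_t=\|g_t-f_\star\|^2$ and $e=\ind_V\|\hat f-f_\star\|^2$. These functions take values in $[0,B^2]$.

\emph{The fresh trajectory.} Bound the term $t=0$ of $\nu_x(e)$ by $B^2/T$, and apply \eqref{eq:flat} to the other terms. For every realization of the data,
\begin{align}\label{eq:s1}
\sup_x\nu_x(e)\le\frac{2B^2}T+\frac KT\sum_cG_c\,\mu_c(e).
\end{align}

\emph{The weights.} For $1\le t\le T-1$, let
\[
\alpha_t=\frac1n\,\#\{N\in[n,2n-1]:t\le N<t+\tau_t\}\le\frac{\tau_t\wedge n}n .
\]
On a cell $c\subset V$ we have $\hat f=\sum_{t:x_t\in c}\alpha_tg_t$, and these weights sum to one. Define
\[
\phi_t(z)=\frac1n\,G_{c(z)}\,m_{c(z)}(z)\,\mu_{c(z)}(e_t)\in[0,TB^2].
\]
Convexity, followed by \eqref{eq:markov}, gives
\begin{align}\label{eq:s2}
\E\sum_cG_c\,\mu_c(e)\le\sum_{t=1}^{T-1}\E\big[\alpha_t\,G_{c(x_t)}\,\mu_{c(x_t)}(e_t)\big]\le\sum_{t=1}^{T-1}\E\phi_t(x_t).
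\end{align}

\emph{The observed trajectory.} By Lemma~\ref{lem:kac}, $\Pi\phi_t\le4K\,\Pi e_t$. Both $\phi_t$ and $e_t$ are $\G_{t-1}$-measurable functions. We may therefore condition on $\G_{t-1}$ and use each half of \eqref{eq:flat} once:
\begin{align*}
\E\phi_t(x_t)=\E P\phi_t(x_{t-1})
&\le K\,\E P\Pi\phi_t(x_{t-1})+B^2/T\\
&\le4K^2\,\E P\Pi e_t(x_{t-1})+B^2/T\\
&\le4K^3\,\E e_t(x_t)+4K^2B^2/T^2+B^2/T.
\end{align*}
As $T\ge4$, the sum over $t$ is at most $4K^3\sum_t\E e_t(x_t)+2K^2B^2$. Insert this into \eqref{eq:s2} and \eqref{eq:s1}, and use $2+2K^3\le4K^4$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:online}}

Put $h_t(f)=f(x_t)-f_\star(x_t)$ and
\[
X_t(f)=\|y_t-f(x_t)\|^2-\|w_t\|^2=\|h_t(f)\|^2-2\langle w_t,h_t(f)\rangle .
\]
We have $2\lambda\sigma_w^2\le1/2$ and $\lambda B^2\le1$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
\[
\E[e^{-\lambda X_t(f)}\mid\G_t]\le e^{-\lambda\|h_t(f)\|^2/2}\le1-\frac\lambda4\|h_t(f)\|^2.
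\]
Let $W_t=|S|^{-1}\sum_{f\in S}\exp(-\lambda\sum_{s<t}a_sX_s(f))$, so that $W_0=1$. Apply Jensen's inequality to the logarithm and then to the squared norm:
\[
\E[\log(W_{t+1}/W_t)\mid\G_t]\le-\frac\lambda4\,a_t\|\bar g_t(x_t)-f_\star(x_t)\|^2.
\]
On the other hand, $\log W_T\ge-\ind\{A\ge1\}\log|S|-\lambda\sum_{t<T}a_tX_t(f^\circ)$. The noise is conditionally centered, so $\E[a_tX_t(f^\circ)]\le\delta^2\E a_t$. Comparing the two bounds on $\E\log W_T$ proves the lemma. \hfill$\blacksquare$

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:rates}}

The predictor $g_t$ in \eqref{eq:online} uses only pairs $(x_s,y_s)$ with $s\le t-2$, so it is $\G_{t-1}$-measurable. Lemma~\ref{lem:online}, applied to the even times and to the odd times, gives
\[
\sum_{t<T}\E\|g_t(x_t)-f_\star(x_t)\|^2\le8(4\sigma_w^2+B^2)\log\mathcal N(\delta)+4T\delta^2.
\]
Proposition~\ref{prop:conv} now yields \eqref{eq:main}. Outside $V$ the squared error is at most $B^2$, which completes the proof of Theorem~\ref{thm:main}.

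Theorem~\ref{thm:rates}(i) follows with $K=2$ from Proposition~\ref{prop:flat}. For (ii), let $D$ be the union of the cubes that meet the ball. There are at most $(2+2R/s_T)^d$ of them, and all their points lie within $R+\sigma_w$ of $x_0$. Outside $D$ we have $\hat f=f_\star$. It thus suffices to bound $B^2\E\sup_x\nu_x(D\setminus V)$, which we do by Proposition~\ref{prop:miss}.

By Lemma~\ref{lem:gauss} below with $\eta=1/T$, condition \eqref{eq:harnack} holds with $k=1$ and $J=\exp(a^2/2+a\sqrt{2\log T})$. If $f_\star$ is $1$-Lipschitz, it also holds with $k=\lceil(1+R/\sigma_w)^2\log T\rceil$ and $J=e^{1/2+\sqrt2}$. \hfill$\blacksquare$

\section{Proofs Related to Flatness and Exploration}\label{app:suff}

\subsection{Proof of Proposition~\ref{prop:flat}}

The density of $P\Pi(x,\cdot)$ is the cellwise average of the density of $P(x,\cdot)$. In case (ii), the latter varies by a factor of at most $2$ on every cell, which proves the claim.

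In case (i), let $\rho=\sigma_w(\sqrt d+2\sqrt{\log T})$. Gaussian concentration gives $\Pr(\|w\|>\rho)\le T^{-2}$. The cubes have diameter $r\le\sigma_w^2/(2\rho)\le\sigma_w/6$. On a cube that meets the ball of radius $\rho$ about $f(x)$, the log density varies by at most
\[
r(\rho+r)/\sigma_w^2\le1/2+1/36<\log2.
\]
The other cubes have total mass at most $T^{-2}$ under both $P(x,\cdot)$ and $P\Pi(x,\cdot)$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:miss}}

Fix a cell $c\subset D$ and $z\in c$. We have $m_c=Pv$, where $v(x)=\E_x[(1+\inf\{t\ge0:x_t\in c\})\wedge n]\le n$. Ignoring visits before time $k$ and applying \eqref{eq:harnack} to $v/n$ gives
\begin{align}\label{eq:m1}
m_c(x_0)\le k-1+P^kv(x_0)\le k+J\,P^{k-1}m_c(z).
\end{align}
Start the chain at $z$. The wait for $c$ after time $k-1$ is at most the return time from the last visit to $c$ in $[0,k-1]$. Such a visit exists because $z\in c$. Hence, by \eqref{eq:markov} and \eqref{eq:flat},
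\[
P^{k-1}m_c(z)\le m_c(z)+\sum_{j=1}^{k-1}P^j(\ind_cm_c)(z)\le m_c(z)+(k-1)(K\bar m_c+1).
\]
Insert this into \eqref{eq:m1} and average over $z\sim\mu_c$. Since $\bar m_c\ge1$, we obtain $m_c(x_0)\le3JKk\,\bar m_c$. Now $\Pr(c\not\subset V)\le m_c(x_0)/n$, so Lemma~\ref{lem:kac} gives
\[
\E\sup_x\nu_x(D\setminus V)\le\frac1T+\sum_{c\subset D}\frac{G_c}T\,\frac{m_c(x_0)}n\le\frac{1+12K^2Jkm}T. \tag*{$\blacksquare$}
\]

\subsection{Comparing Initial Conditions under Gaussian Noise}

The next lemma uses the coupling by change of measure of \citet{atw}.

\begin{lemma}\label{lem:gauss}
Let $P(x,\cdot)=N(f(x),\sigma_w^2I)$, $\eta\in(0,1)$ and $\phi:\R^d\to[0,1]$. Then
\[
P^k\phi(x)\le\exp\big(a^2/2+a\sqrt{2\log(1/\eta)}\big)\,P^k\phi(z)+\eta
\]
for $k=1$ and $a=\|f(x)-f(z)\|/\sigma_w$. If $f$ is $1$-Lipschitz, the same holds for every $k$ with $a=\|x-z\|/(\sigma_w\sqrt k)$.
\end{lemma}

\begin{proof}
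Run $x_{j+1}=f(x_j)+w_j$ from $x$ and $z_{j+1}=f(z_j)+w_j+u_j$ from $z$. In the first case take $u_0=f(x)-f(z)$. In the second, let $u_j$ be $f(x_j)-f(z_j)$, shortened if necessary to length $\|x-z\|/k$. In both cases $z_k=x_k$ and $\sum_{j<k}\|u_j\|^2\le a^2\sigma_w^2$.

Let $\Lambda=\exp(-\sum_{j<k}(\langle u_j,w_j\rangle+\|u_j\|^2/2)/\sigma_w^2)$. Under the measure with density $\Lambda$, the vectors $w_j+u_j$ are independent $N(0,\sigma_w^2I)$. Thus $P^k\phi(z)=\E[\Lambda\phi(x_k)]$. The martingale sum $\sum_j\langle u_j,w_j\rangle/\sigma_w^2$ is $a^2$-subgaussian. Therefore $\Lambda\ge\exp(-a^2/2-a\sqrt{2\log(1/\eta)})$ with probability at least $1-\eta$, and the claim follows.
\end{proof}

For $1$-Lipschitz $f$, let $E$ be a shift-invariant event and put $u(x)=\Pr_x(E)$, so that $Pu=u$. Apply the lemma to $u$, and let $k\to\infty$ and then $\eta\to0$. This shows that $u$ is constant. By L\'evy's zero--one law, $u(x_t)=\Pr(E\mid x_0,\dots,x_t)\to\ind_E$ almost surely. The constant is therefore $0$ or $1$, and the system is Liouville.

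\section{Proofs of the Two Characterizations}

Both lower bounds use the following form of Assouad's argument.

\begin{lemma}\label{lem:assouad}
Let the noise be i.i.d.\ $N(0,\sigma_w^2)$ and independent of the chain. Let $\varphi_j$ be countably many real functions with disjoint supports, and suppose that $\F$ contains every sum $\sum_j\pm\varphi_j$. Put $p_j=\Pr(\sum_{t<T}\varphi_j(x_t)^2\le\sigma_w^2)$. Then the minimax risk is at least $\kappa_0\sum_jp_j\,\nu(\varphi_j^2)$, where $\kappa_0>0$ is universal.
\end{lemma}

\begin{proof}
Draw independent uniform signs $\omega_j$. Given the states, the data on $\omega_j$ amount to one observation $\omega_j\sqrt{S_j}+N(0,1)$, where $S_j=\sigma_w^{-2}\sum_t\varphi_j(x_t)^2$. If $S_j\le1$, the Bayes squared error for $\omega_j$ is at least its positive value $\kappa_0$ at $S_j=1$. Wherever $\varphi_j(z)\neq0$, the ratio $\hat f(z)/\varphi_j(z)$ is an estimate of $\omega_j$. Multiply by $\varphi_j(z)^2$ and integrate against $\nu$.
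\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Let $\gamma=d/(2\beta+d)$. Constants $C$ may depend on $\beta,d,\sigma_w,K$. Since $\nu(c)\le1$, we have $I_T\ge T^{\gamma-1}$, so $1/T=o(I_T)$ uniformly over systems.

\emph{Upper bound.} Run a separate copy of the learner in Lemma~\ref{lem:online} for each cell $c$, each parity of time and each $j\ge0$. This copy handles the visits to $c$ at times of that parity numbered $2^j,\dots,2^{j+1}-1$. It uses a cover of $\mathbb H_\beta$ on $c$ at radius $\delta_j=2^{-j\beta/(2\beta+d)}$, whose log cardinality is at most $C\delta_j^{-d/\beta}=C2^{j\gamma}$ \citep{kt}.

On $c$, let $g_t$ be the current mean of the copy that would handle a visit to $c$ at time $t$. This depends only on pairs with index at most $t-2$. Let $N_c$ count the visits to $c$ before time $T$. A copy with index $j$ is used only if $N_c\ge2^j$, and then at most $2^j$ times. By Lemma~\ref{lem:online}, its expected cumulative error is at most $C2^{j\gamma}\Pr(N_c\ge2^j)$. Since $N_c$ is an integer with mean $T\nu(c)$,
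\[
\sum_{t<T}\E|g_t(x_t)-f_\star(x_t)|^2\le C\sum_c\E N_c^\gamma\le C\sum_c\min\{T\nu(c),(T\nu(c))^\gamma\}=CTI_T.
\]
Proposition~\ref{prop:conv} bounds the risk on $V$ by $CI_T$. The risk outside $V$ is at most $4M_n$.

\emph{Lower bound.} Fix a nonzero smooth $\psi$ with values in $[0,1]$ and compact support in the open unit cube. Let $\kappa=\int\psi^2$. Split each cell $c$ into $k_c^d$ equal subcubes. On each subcube place a rescaled copy $\varphi_j$ of $\psi$, multiplied by $bk_c^{-\beta}$, where $b=a_0s^\beta$. For small $a_0=a_0(\beta,d,\sigma_w,K)>0$, all signed sums lie in $\mathbb H_\beta$ and $6Kb^2\le\sigma_w^2$.

The function $\Phi=b^{-2}\sum_jp_j\varphi_j^2$ has values in $[0,1]$, so \eqref{eq:flat} gives $\nu(\Pi\Phi)\le K\nu(\Phi)+2/T$. For a subcube $j$ of $c$ we have $\mu_c(\varphi_j^2)=\kappa b^2k_c^{-2\beta-d}$. By Lemma~\ref{lem:assouad}, the minimax risk is at least
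\begin{align}\label{eq:lb}
\frac{\kappa_0b^2}K\Big(\kappa\,\Sigma-\frac2T\Big),\qquad\Sigma=\sum_c\nu(c)\,k_c^{-2\beta-d}\sum_{j\text{ in }c}p_j.
\end{align}

First take $k_c=\max\{1,\lceil(T\nu(c))^{1/(2\beta+d)}\rceil\}$. By \eqref{eq:flat},
\[
\E\sum_{t<T}\varphi_j(x_t)^2\le2b^2+KT\nu(c)\,\mu_c(\varphi_j^2)\le3Kb^2\le\sigma_w^2/2.
\]
Thus $p_j\ge1/2$ and $\Sigma\ge4^{-\beta}I_T/2$.

Next take $k_c=1$. The state $x_0$ contributes at most $b^2\le\sigma_w^2$ to the sum defining $p_j$. Hence $p_j\ge\Pr(c\not\subset V_{T-1})$ and $\Sigma\ge M_{T-1}$.

Average the two resulting versions of \eqref{eq:lb}. For $T\ge C$, the term $2/T$ is absorbed by $I_T$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:liouville}}

\emph{Sufficiency.} Write
\begin{gather*}
\|h\|_N^2=\frac1N\sum_{t<N}\|h(x_t)\|^2,\qquad L_N(f)=\frac1N\sum_{t<N}\|y_t-f(x_t)\|^2,\\
S_N=\sup_{h\in\F-f_\star}\Big|\frac2N\sum_{t<N}\langle w_t,h(x_t)\rangle\Big|.
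\end{gather*}
Then $|L_N(f)-L_N(f_\star)-\|f-f_\star\|_N^2|\le S_N$ for all $f\in\F$. Choose $\delta_N\to0$ so slowly that $\log\mathcal N(\delta_N)\le\sqrt N$, and put $\eta_N=\delta_N+N^{-1/8}$.

When the supremum defining $S_N$ is restricted to a $\delta_N$-cover, it exceeds $N^{-1/8}$ with probability at most $2\exp(\sqrt N-N^{3/4}/(8\sigma_w^2B^2))$. This is summable. Passing from the cover to the class adds at most $2\delta_NN^{-1}\sum_{t<N}\|w_t\|$. The averages of $\|w_t\|$ are almost surely bounded, by the martingale strong law. Therefore $Z=\sup_NS_N/\eta_N<\infty$ almost surely.

Choose $\tilde f_T$, from a countable dense subset of $\F$, to minimize to within $1$ the criterion
\[
\max_{1\le N\le T}\frac{L_N(f)-\inf_{g\in\F}L_N(g)}{\eta_N}.
\]
The criterion is at most $Z$ at $f_\star$, so
\begin{align}\label{eq:allN}
\|\tilde f_T-f_\star\|_N^2\le(2Z+1)\eta_N\qquad\text{for all }N\le T.
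\end{align}

For fixed $h\in\F-f_\star$, the variable $\limsup_N\|h\|_N$ is shift invariant. It is therefore almost surely a constant $r(h)$. The reverse Fatou lemma gives $\limsup_T\|h\|_{L^2(\nu)}\le r(h)$, where $\nu$ depends on $T$.

Fix $\e>0$ and a finite $\e$-cover of $\F-f_\star$. If an element $h$ of the cover has $r(h)>2\e$, then almost surely some $N$ satisfies both $\|h\|_N>2\e$ and $(2Z+1)\eta_N<\e^2$. By \eqref{eq:allN}, $\|\tilde f_T-f_\star-h\|_\infty>\e$ for all $T\ge N$. Eventually, then, $\tilde f_T-f_\star$ is within $\e$ of an element with $r(h)\le2\e$. Hence $\limsup_T\|\tilde f_T-f_\star\|_{L^2(\nu)}\le3\e$ almost surely. Let $\e\to0$ and apply bounded convergence.

\emph{Necessity.} Let $E$ be shift invariant with $0<\Pr(E)<1$, and put $D=\{x:\Pr_x(E)>1/2\}$. By L\'evy's zero--one law, $\ind_D(x_t)\to\ind_E$ almost surely. Thus $\nu(D)\to\Pr(E)>0$. Moreover, there is $k\ge1$ such that, with some probability $p_0>0$, the entire infinite path visits $D$ at most $k$ times. Apply Lemma~\ref{lem:assouad} to $\F=\{\pm\sigma_wk^{-1/2}\ind_D\}$. The lower limit of the minimax risk is at least $\kappa_0p_0\sigma_w^2\Pr(E)/k>0$. \hfill$\blacksquare$

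\section{Supporting Material for Example~\ref{ex:lse}}\label{app:lse}

The holding times $N_1,\dots,N_k$ are independent geometric variables with mean $k$. Let $E=\{\sum_jN_j<n\}$. Its complement requires fewer than $k$ successes in $n-1\ge2k^2-1$ trials, each with success probability $1/k$. Chernoff's bound gives $\Pr(E^c)\le e^{-k/C}$ for $k\ge2$ and a universal $C$.

On $E$, all of $1,\dots,k$ are explored, and the members of $\F$ agree elsewhere. Theorem~\ref{thm:main} with $K=1$ and $\delta=1/T$ therefore gives risk $\lesssim\log T/T$.

For large $T$, Cauchy--Schwarz gives $\nu(\{j\})\ge\E[N_j\ind_E]/T\ge k/(2T)$ for each $j\in\{1,\dots,k\}$. Let $f_\star=0$ and $p_1=\Pr(w_0>1/2)$. With probability $1-(1-p_1/k)^k\ge1-e^{-p_1}$, some such $j$ is visited exactly once, with an output above $1/2$. If $E$ also holds, then $\ind_{\{j\}}$ has strictly smaller empirical loss than $0$. The LSE is then a nonzero member of $\F$, so its squared $L^2(\nu)$ error is at least $k/(2T)\gtrsim T^{-1/2}$. \hfill$\blacksquare$

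\end{document}
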